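# Minimax Optimal Use of Likelihood Values in Distributed Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In divide-and-conquer Bayesian inference, a sampler usually computes the unnormalized local posterior at each of its own $n$ draws. Importance weighted consensus Monte Carlo uses these values, and $n$ further evaluations per machine, to reach the error rate $n^{-1/2}$. We ask how many further evaluations are necessary. For $s$-Hölder local posteriors bounded away from zero on $[0,1]^d$, we determine the minimax error up to constants for every number $q\le n$ of adaptively chosen evaluations. With $t=4s/d$, the rate $n^{-1/2}$ is attainable exactly when $\max(q,1)\gtrsim n^{1-t-t^2}$. If the stored values are discarded, the requirement becomes $n^{1-t}$. In particular, the stored values lower the classical smoothness threshold $s\ge d/4$ by the golden ratio, to $s\ge(\sqrt5-1)d/8$.

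## 1 INTRODUCTION

When data are split over $m$ machines, the global posterior is proportional to a product of $m$ local posteriors. These can be sampled in parallel, after which the draws must be combined. Averaging them (Scott et al., 2016) is generally inconsistent, and multiplying kernel density estimates (Neiswanger et al., 2014) converges slowly.

Liu (2016) argued that every method based on the draws alone faces nonparametric lower bounds, and proposed to use likelihood values as well. His importance weights contain two kinds of values. The first is each local posterior at *its own* draws, which a Metropolis–Hastings sampler has already computed. The second is each local posterior at the $n$ *consensus* points, which requires new passes through the data. How much of the improvement is available from the free values alone, and how many of the costly ones are needed?

We answer both questions with one minimax theorem. The upper bound comes from an importance weighted estimator that couples nearby draws from different machines, and spends the new evaluations only on scales that the draws cannot resolve. The lower bound has to deal with exact function values, which contain no observation noise. We build the noise into the local posteriors themselves, at all scales, so that no logarithmic factor is lost.

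**Related Work** The threshold $s=d/4$ for estimating integral functionals from draws is classical (Bickel & Ritov, 1988; Birgé & Massart, 1995). Krishnamurthy et al. (2014) treat two densities, and Carlotti et al. (2026) give a recent regression method for products that uses draws only. Nemeth & Sherlock (2018) fit Gaussian processes to the stored values, and de Souza et al. (2022) add actively chosen evaluations. These are the closest methods in the information they use, but they do not come with minimax rates. For one function, the optimal randomized integration rate is $n^{-1/2-s/d}$ (Bakhvalov, 1959), and i.i.d. points attain it (Krieg et al., 2021). We show that it survives for products of separately sampled factors only when $s\ge d/4$. Onak & Sun (2018) study draws that reveal their own probabilities in discrete distribution testing.

We borrow three techniques: locally adaptive interpolation from Krieg et al. (2021), higher order projection corrections from Laurent (1996) and Kerkyacharian & Picard (1996), and priors with correlated signs from Robins et al. (2009).

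**Outline** Section 2 sets up the problem. Section 3 states the rates and constructs the estimator. Section 4 proves the lower bounds, and Section 5 concludes. The Appendix treats draws without values.

## 2 BACKGROUND AND EXISTING METHODS

Fix $d\ge1$, $m\ge2$, $s>0$ and $L>1$, and put
$$a=s/d,\qquad t=4a,\qquad \ell=\lceil s\rceil-1 .$$
Let $\mathcal F$ be the set of probability densities $f$ on $\Omega=[0,1]^d$ such that $1/L\le f\le L$ and
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L|x-y|^{s-\ell}\qquad\text{for all }|\alpha|=\ell .$$
Machine $k$ has a local posterior $f_k\in\mathcal F$ and can evaluate $u_k=Z_kf_k$, where $Z_k>0$ is unknown. The test function $h$ is bounded, measurable and not almost everywhere constant. For example, it may be the indicator of a credible set. We want to estimate
$$z_h=I_h/I_1,\qquad I_h=\int_\Omega h\prod_{k=1}^m u_k .$$

Independently of the others, machine $k$ produces i.i.d. draws $x_1^k,\dots,x_n^k\sim f_k$ and reports the *scored draws* $(x_i^k,u_k(x_i^k))$. A procedure may then request up to $q$ further values from each machine. The requests may be randomized and may depend on everything observed so far. We define
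$$R(n,q)=\inf_{\text{procedures}}\ \sup_{f_k\in\mathcal F,\ Z_k>0}\ \big(\mathbb E(\hat z_h-z_h)^2\big)^{1/2}.$$
We write $R_0(n,q)$ for the same quantity when the draws are reported without their values. Constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $d,m,s,L,h$. Throughout, $n$ is sufficiently large in terms of these.

**Existing Methods** Density estimation methods use the information in $R_0(n,0)$, and surrogates fitted to the stored values use that in $R(n,0)$. Method I of Liu (2016) uses the information in $R(n,n)$, and has rate $n^{-1/2}$ when its weights have finite variance.

## 3 OPTIMAL COMBINATION OF SCORED DRAWS

For $0\le q\le n$, let
$$\bar q=\max(q,1),\qquad \kappa=(n/\bar q)^{1/(1+4a)} .$$
Then $1\le\kappa\le n$ and
$$\kappa/n=\kappa^{-4a}/\bar q. \tag{1}$$

**Theorem 3.1.** *Uniformly over $0\le q\le n$,*
$$R(n,q)\asymp n^{-1/2}\big(n^{-a}+n^{-2a}\sqrt\kappa\big). \tag{2}$$
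*The rate is attained with requests that do not depend on the observations. In particular,*
$$R(n,0)\asymp n^{-\min\left\{\frac12+\frac sd,\ \frac{2s}{d}+\frac{2s}{4s+d}\right\}} .$$

**Corollary 3.2.** *Let $0\le q=q(n)\le n$.*

*(i) $R(n,q)=O(n^{-1/2})$ if and only if $n^{1-t-t^2}=O(\bar q)$. Thus $q=0$ suffices if and only if $s/d\ge(\sqrt5-1)/8$.*

*(ii) $R(n,q)=O(R(n,n))$ if and only if $n^{(1-t)(1+t/2)}=O(\bar q)$. Thus for $s\ge d/4$, the $n$ further evaluations do not improve the rate.*

*Proof.* By (2), the two properties are equivalent to $\kappa=O(n^t)$ and $\kappa=O(n^{t/2})$, respectively. Substitute $\kappa^{1+t}=n/\bar q$. □

The next result, proved in the Appendix, shows that the term $t^2$ is exactly the contribution of the stored values.

**Proposition 3.3.** *For $0\le q=q(n)\le n$, we have $R_0(n,q)=O(n^{-1/2})$ if and only if $n^{1-t}=O(\bar q)$.*

For example, when $s=2$ the stored values extend the range in which no further evaluation is needed from $d\le8$ to $d\le12$. At $d=16$ they reduce the required number from $n^{1/2}$ to $n^{1/4}$.

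We now construct the estimator. Our estimate of $I_h$ is homogeneous of degree one in each $u_k$, so in the analysis we take $Z_k=1$.

### 3.1 PILOT APPROXIMATION

Partition $\Omega$ into $N=2^{Jd}$ dyadic *cells*, where $N\le n<2^dN$. "Polynomial" will mean a polynomial of degree at most $\ell$.

Fix a *stencil* of $p=\binom{d+\ell}{d}$ interior points of the unit cube at which polynomial interpolation is uniquely solvable. By continuity, there are disjoint small cubes around these points, called *windows*, such that interpolation at one point from each window has uniformly bounded operator norm in $L^\infty$. We transfer the stencil and windows to any cube $B$ by translation and scaling. By Taylor's theorem, any such interpolant of $u_k$ has error at most $C|B|^a$ on $B$, where $|B|$ denotes volume.

Use the first $\lfloor n/2\rfloor$ draws of machine $k$ as pilot draws. Call a dyadic cube *filled* if each of its windows contains a pilot draw. For a cell $Q$, let $B$ be the smallest filled dyadic cube containing $Q$. On $Q$, let $\hat u_k$ be the polynomial that interpolates $u_k$ at the first pilot draw in each window of $B$, and put $\varepsilon_k=|B|^a$. If there is no such $B$, put $\hat u_k=0$ and $\varepsilon_k=1$ on $Q$. Write $r_k=u_k-\hat u_k$.

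**Lemma 3.4.** *For all $x$, we have $N^{-a}\le\varepsilon_k(x)\le1$, $|r_k(x)|\le C\varepsilon_k(x)$, and $\mathbb E\varepsilon_k(x)^2\le Cn^{-2a}$.*

*Proof.* The first two claims hold by construction. Since $f_k\ge1/L$, the dyadic cube of volume $2^{id}/N$ containing $x$ is unfilled with probability at most $p\exp(-c2^{id})$. Hence
$$\mathbb E\varepsilon_k(x)^2\le N^{-2a}\Big(1+p\sum_{i\ge0}2^{2s(i+1)}e^{-c2^{id}}\Big).\qquad\square$$

Expanding the product gives
$$I_h=\sum_{S\subseteq[m]}\int w_S\prod_{k\in S}r_k,\qquad w_S=h\prod_{k\notin S}\hat u_k. \tag{3}$$
The functions $w_S$ are known and bounded by $C$. In particular, the term $S=\emptyset$ is known.

Fix $S$ with $j=|S|\ge1$. Divide each cell into $K_j$ equal cubes, called *blocks*, where
$$K_1=1,\qquad K_j=\big\lceil\kappa^{1/(d(j-1))}\big\rceil^d\quad(j\ge2).$$
Let $\beta=1/(NK_j)$ be the block volume, and let $\Pi$ be the $L^2$ projection onto functions that are polynomial on each block. Its kernel satisfies $|\Pi(x,y)|\le C/\beta$ and vanishes unless $x$ and $y$ share a block. Since $\Pi\hat u_k=\hat u_k$, we have
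$$e_k:=r_k-\Pi r_k=u_k-\Pi u_k .$$

Substitute $r_k=\Pi r_k+e_k$ in the term $S$ of (3), and collect the products with at most one factor $e_k$. The term becomes $A_S+B_S$, where
$$A_S=\sum_{k\in S}\int w_S\,r_k\prod_{k'\in S\setminus\{k\}}\Pi r_{k'}-(j-1)\int w_S\prod_{k\in S}\Pi r_k,$$
$$B_S=\sum_{T\subseteq S,\ |T|\ge2}\int w_S\prod_{k\in T}e_k\prod_{k\in S\setminus T}\Pi r_k .$$
We estimate $A_S$ from the remaining draws and $B_S$ from the further evaluations.

### 3.2 IMPORTANCE WEIGHTED CORRECTION

With $\boldsymbol x=(x^k)_{k\in S}$, we have $A_S=\int H(\boldsymbol x)\prod_{k\in S}r_k(x^k)\,d\boldsymbol x$, where
$$H(\boldsymbol x)=\sum_{k\in S}w_S(x^k)\prod_{k'\in S\setminus\{k\}}\Pi(x^k,x^{k'})-(j-1)\int w_S(y)\prod_{k\in S}\Pi(y,x^k)\,dy .$$
This kernel is bounded by $C\beta^{1-j}$ and vanishes unless all its arguments share a block. With all draw indices ranging over the $\lceil n/2\rceil$ remaining draws, define
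$$\hat A_S=\sum_{(i_k)_{k\in S}}H\big((x^k_{i_k})_{k\in S}\big)\prod_{k\in S}\omega^k_{i_k}r_k(x^k_{i_k}),\qquad \omega_i^k=\frac{1/u_k(x_i^k)}{\sum_{i'}1/u_k(x_{i'}^k)}. \tag{4}$$

**Lemma 3.5.** $\mathbb E(\hat A_S-A_S)^2\le Cn^{-1-2ja}K_j^{j-1}$.

*Proof.* Write $\hat A_S=\zeta U$. Here $U$ is the average of $G=H\prod_{k\in S}(r_k/f_k)(x^k)$ over all index tuples, and $1/\zeta$ is the product over $k\in S$ of the sample means of $1/f_k$. Each sample mean lies in $[1/L,L]$ and has expectation one. Thus $\zeta\le C$ and $\mathbb E(\zeta-1)^2\le C/n$.

Condition on the pilot draws and put $\varepsilon_S=\prod_{k\in S}\varepsilon_k$. Then $\mathbb EU=A_S$ and $|A_S|\le C\int\varepsilon_S$. For nonempty $T\subseteq S$, let $G_T=\mathbb E[G\mid x^k,\ k\in T]$. This function vanishes unless its arguments share a block, where it is at most $C\beta^{1-|T|}\varepsilon_S$ in absolute value. Summing over blocks gives
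$$\mathbb EG_T^2\le C\beta^{1-|T|}\int\varepsilon_S^2 .$$
Two index tuples that agree exactly on $T$ contribute covariance $\operatorname{var}G_T$, and such pairs form a fraction at most $Cn^{-|T|}$ of all pairs. Therefore
$$\operatorname{var}U\le C\sum_{\emptyset\ne T\subseteq S}n^{-|T|}\beta^{1-|T|}\int\varepsilon_S^2\le \frac{CK_j^{j-1}}n\int\varepsilon_S^2 .$$

Now use $\hat A_S-A_S=\zeta(U-A_S)+(\zeta-1)A_S$ and average over the pilot draws. Lemma 3.4 and independence of the machines give $\mathbb E\int\varepsilon_S^2\le Cn^{-2ja}$. □

### 3.3 USING THE FURTHER EVALUATIONS

For $j=1$ we have $B_S=0$, and we put $\hat B_S=0$. For $j\ge2$ we use independent repetitions of the following *probe*.

Draw $Y$ uniformly from $\Omega$, and let $b$ be its block. For $k\in S$, draw $Y_k$ independently and uniformly from $b$. Machine $k$ evaluates $u_k$ at $Y$, at $Y_k$, and on the stencil of $b$. With $\pi_k$ the interpolant of $u_k$ on that stencil, put
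$$\tilde e_k=(u_k-\pi_k)(Y)-\beta\,\Pi(Y,Y_k)\,(u_k-\pi_k)(Y_k),$$
$$V=w_S(Y)\sum_{T\subseteq S,\ |T|\ge2}\ \prod_{k\in T}\tilde e_k\prod_{k\in S\setminus T}\big(r_k(Y)-\tilde e_k\big). \tag{5}$$
Let $\hat B_S$ be the average of $V$ over $\nu=\lfloor q/(2^m(p+2))\rfloor$ probes, or zero if $\nu=0$. Over all $S$, each machine makes at most $q$ evaluations.

**Lemma 3.6.** *For $j\ge2$, $\ \mathbb E(\hat B_S-B_S)^2\le Cn^{-2ja}K_j^{-4a}/\bar q$.*

*Proof.* Given $Y$ and the pilot draws, the $\tilde e_k$ are independent. They have means $e_k(Y)$, because $\Pi$ reproduces $\pi_k$ on $b$. Hence the mean of $V$ given the pilot draws is $B_S$.

Also $|\tilde e_k|\le C\beta^a$ and $|r_k(Y)-\tilde e_k|\le C\varepsilon_k(Y)$. Every term in (5) has at least two factors $\tilde e_k$, so Lemma 3.4 gives $\mathbb EV^2\le Cn^{-2ja}K_j^{-4a}$. The mean squared error is at most $\mathbb EV^2/\max(\nu,1)$, and $\max(\nu,1)\ge c\bar q$. □

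---

**Algorithm 1** Combination of Scored Draws

**Input:** Scored draws, a budget $q$, and a test function $h$.

**Interpolating:** Compute the $\hat u_k$ from the pilot draws.

**Correcting:** Using (4) and (5), compute $\hat I_h=\int h\prod_k\hat u_k+\sum_{S\ne\emptyset}(\hat A_S+\hat B_S)$. Compute $\hat I_1$ from the same draws and probes.

**Estimating:** Return $\hat z_h=\hat I_h/\hat I_1$ clipped to $[-\|h\|_\infty,\|h\|_\infty]$, or zero if $\hat I_1\le0$.

---

*Proof of the upper bound in Theorem 3.1.* Terms with $j=1$ have mean squared error at most $Cn^{-1-2a}$. For $j\ge2$, Lemma 3.5 gives at most $Cn^{-1-4a}\kappa$. Since $\kappa\le n$ and $j-2+2/(j-1)\ge2$ for every integer $j\ge2$, Lemma 3.6 and (1) give at most
$$Cn^{-4a}\kappa^{-2a(j-2+2/(j-1))}/\bar q\le Cn^{-4a}\kappa^{-4a}/\bar q=Cn^{-1-4a}\kappa .$$
So $\hat I_h$ and $\hat I_1$ both attain the rate (2). Finally, $I_1\ge L^{-m}$. Considering separately whether or not $|\hat I_1-I_1|\le I_1/2$, we obtain
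$$|\hat z_h-z_h|\le C\big(|\hat I_h-I_h|+|\hat I_1-I_1|\big).\qquad\square$$

### 3.4 FURTHER DISCUSSIONS

**Communication Cost.** The probe locations can be generated from a shared random seed. Each machine then sends a single message of $O(nd+q)$ numbers. The lower bound allows arbitrarily many adaptive rounds, so interaction cannot improve the rate for a given number of evaluations.

**Computational Cost.** We count draws and likelihood evaluations, which are the operations that touch the data. Integrals of $h$ against known piecewise polynomials are treated as exact.

**Scope.** The draws are i.i.d., the smoothness and domain are known, and the densities are bounded below. We have not optimized the dependence of the constants on $m$, $d$ and $L$.

## 4 LOWER BOUNDS

We may assume $\int h=0$. We take $Z_k=1$ and $f_3=\dots=f_m=1$, and place priors on $f_1$ and $f_2$. For a function $\chi$ on the unit cube, $\chi_Q$ denotes its translated and dilated copy on a cube $Q$, with the same height. We use three preliminary facts.

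**Lemma 4.1.** *Let $f$ be a random density on the unit cube, observed through scored draws $(x_i,y_i)$ with $y_i=f(x_i)$. The joint law of $f$ and the data has density $\prod_iy_i$ with respect to the reference law in which the locations are uniform and independent of $f$. The same holds for Poisson processes of intensities $2f$ and $2$. In both cases the two laws give the same posterior for $f$.*

*Proof.* Given $f$, the density of the locations is $\prod_if(x_i)$. In the Poisson case the additional factor $\exp(-2\int(f-1))$ equals one. This density is a function of the data, so it cancels in Bayes' formula. □

The second fact concerns local averages of $h$. Suppose $0\le\chi\le C$ and $\int\chi=1$. On a regular grid, consider the step function with values $h_Q=|Q|^{-1}\int h\chi_Q$. Then
$$\sum_Qh_Q\mathbf 1_Q\to h\quad\text{in }L^1\text{ as the mesh tends to zero, uniformly in }\chi. \tag{6}$$
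This is clear for continuous $h$. It extends to all $h\in L^1$ because these averaging operators have $L^1$ norm at most $C$.

The third fact concerns adaptivity. We condition on the internal randomness of the procedure. Below, each request is answered by revealing one of finitely many collections of latent variables, which determines the requested value. The event that a given sequence of collections is requested is determined by the initial data and those collections. On that event, conditional laws are therefore the same as if the sequence had been fixed in advance.

### 4.1 THE FIRST TERM

**Proposition 4.2.** *For $q\le n$, $\ R(n,q)\ge cn^{-1/2-a}$.*

*Proof.* We follow Bakhvalov's argument. Let $\chi\ge0$ be smooth and supported in $(0,1)^d$, with integral one. By (6), on a fine grid a fixed positive fraction of cubes have $h_Q\ge c$, and a fixed positive fraction have $h_Q\le-c$. Choose a grid of $N\asymp n$ cubes that contains $3n$ disjoint pairs $(Q_i^+,Q_i^-)$ of these two types. Set $f_2=1$ and
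$$f_1=1+\gamma N^{-a}\sum_{i=1}^{3n}\sigma_i\big(\chi_{Q_i^+}-\chi_{Q_i^-}\big),$$
with independent uniform signs $\sigma_i$. For a small constant $\gamma>0$ we have $f_1\in\mathcal F$, and
$$z_h=\gamma N^{-1-a}\sum_i\sigma_i\big(h_{Q_i^+}-h_{Q_i^-}\big).$$
Reveal the sign of every pair that contains a draw or a request of machine 1. At least $n$ signs are not revealed, and by Lemma 4.1 they remain independent and uniform. The posterior variance of $z_h$ is therefore at least $cn^{-1-2a}$. □

### 4.2 THE SECOND TERM

It remains to prove $R(n,q)\ge cn^{-2a}\sqrt{\kappa/n}$. By Proposition 4.2, we may assume
$$\kappa\ge C_*n^{2a}, \tag{7}$$
where the constant $C_*>1$ will be chosen last. Since $\kappa\le n^{1/(1+4a)}$, this forces $a<1/4$.

**The Priors.** Divide $\Omega$ into $N=\lceil n^{1/d}\rceil^d$ cells, and each cell into $K=\lceil\kappa^{1/d}\rceil^d$ blocks. For small constants $\gamma>0$ and $0<\gamma'\le1/2$, put
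$$\delta=\gamma N^{-a},\qquad\eta=K^{-a},\qquad\rho=\gamma'\bar q^{-1/2}.$$
The cells are independent. We describe one of them, rescaled to the unit cube. From now on, $b$ ranges over the blocks contained in $[1/4,3/4]^d$, and $\Delta$ over all dyadic cubes contained in $[1/4,3/4]^d$.

Fix smooth functions $\psi$ and $\varphi$ of integral zero. Here $\psi\neq0$ is supported in $(0,1)^d$, while $\varphi$ is supported in $(-1,2)^d$ and equals one on $[0,1]^d$. For $k=1,2$, set
$$f_k=1+\delta\Big(\sum_\Delta|\Delta|^{1/3}\xi_{k\Delta}\varphi_\Delta+\eta\sum_b\sigma_{kb}\psi_b\Big). \tag{8}$$
The $\sigma_{kb}$ are signs. The $\xi_{k\Delta}$ are i.i.d. with density $g(x)=\cos^2(\pi x/2)\mathbf 1_{|x|\le1}$, and are independent of the signs. The first sum in (8) will act as observation noise.

All bumps are supported inside their cell, and bumps of the same size have bounded overlap. In the original coordinates, the cubes $\Delta$ of side $2^{-i}$ contribute at most $C\gamma2^{i(s-d/3)}$ to the Hölder seminorm, which is summable. The blocks contribute at most $C\gamma$. For small $\gamma$, therefore, $f_k\in\mathcal F$ and $1/2\le f_k\le3/2$. Moreover, $f_k$ has mean one on each cell.

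Let $\Psi=\sum_b\psi_b^2$, and for each cell $Q$ let $\vartheta_Q\in\{\pm1\}$ be the sign of $\int h\Psi_Q$. Under the prior $\mu_0$, all signs are independent and uniform. The prior $\mu_1$ is defined by
$$\frac{d\mu_1}{d\mu_0}=\prod_Q\prod_{b\subset Q}\big(1+\rho\vartheta_Q\sigma_{1b}\sigma_{2b}\big). \tag{9}$$

Give each of the two machines an independent Poisson$(2N)$ number of scored draws. Except with probability $o(1)$, a procedure for $n$ draws can be run on $n$ of these, chosen in random order. In each rescaled cell the locations now form Poisson processes of intensities $2f_k$. Let $P_0$ and $P_1$ be the joint laws of coefficients and draws under the two priors. The cells are independent under both.

The key estimate says that even exact values reveal little about an individual sign.

**Lemma 4.3.** *Let $D_k$ be the scored draws of machine $k$ in one cell, and let $\tau_{kb}=\mathbb E_0[\sigma_{kb}\mid D_k]$. Then $\mathbb E_0\tau_{kb}^2\le C\eta^2/K$.*

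*Proof.* By Lemma 4.1, we may compute $\tau_{kb}$ under the reference law, in which the set $X$ of locations is independent of the coefficients. Let $v(X)$ be the conditional mean of $\tau_{kb}^2$ given $X$ under that law. The density of the true law is at most $(3/2)^{\#X}$. Hence
$$\mathbb E_0\tau_{kb}^2\le e\,\mathbb Ev(X),$$
where on the right $X$ is a Poisson process of intensity $3$.

If $X$ has no point in $b$, then $v(X)=0$. It has two or more points in $b$ with probability at most $C/K^2$, and $v\le1$ always.

Suppose that $X\cap b=\{x\}$. Let $\lambda(x)$ be the sup-norm distance from $x$ to the rest of $X$, truncated at one. Choose $\Delta\ni x$ with side in $(\lambda(x)/8,\lambda(x)/4]$. Then $\varphi_\Delta$ equals one at $x$ and vanishes at all other points of $X$. Reveal every coefficient except $\xi_{k\Delta}$ and $\sigma_{kb}$. By Jensen's inequality this can only increase $v(X)$. The remaining information in $D_k$ is the single number
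$$\xi_{k\Delta}+\theta\sigma_{kb},\qquad\theta=\eta|\Delta|^{-1/3}\psi_b(x).$$
Writing $g_\pm=g(\cdot\mp\theta)$, we get
$$v(X)\le\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le\int\big(\sqrt{g_+}-\sqrt{g_-}\big)^2\le4\theta^2\int\big((\sqrt g)'\big)^2\le C\eta^2\lambda(x)^{-2d/3}.$$

The Poisson process has a point within distance $r$ of a fixed location with probability at most $3(2r)^d$. Since $2d/3<d$, the Mecke formula gives
$$\mathbb E\sum_{x\in X\cap b}\lambda(x)^{-2d/3}\le C/K .$$
Thus $\mathbb Ev(X)\le C(\eta^2/K+K^{-2})$, and $K^{-1}\le\eta^2$ completes the proof. □

**Lemma 4.4.** *For any procedure with at most $q$ requests per machine, the Kullback–Leibler divergence of the law of its observations under $P_0$ relative to that under $P_1$ is at most $C\rho^2\bar q$. The constant does not depend on $\gamma'$ or $C_*$.*

*Proof.* The likelihood ratio of any set of observations is the $P_0$-conditional expectation of (9).

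*The draws.* In a cell $Q$, let $O$ be the set of blocks $b$ containing draws from both machines, and let $M=\#O$. Given the coefficients, $M$ is a sum of independent Bernoulli variables with total mean at most $K(3/K)^2=9/K$. Hence
$$\mathbb E_0\big[M(M-1)e^M\big]\le e^2(9/K)^2e^{9(e-1)/K}\le C/K^2. \tag{10}$$

To *open* the cell means to reveal, in addition to its draws, all its $\xi$'s and each $\sigma_{kb}$ for which $b$ contains a draw of machine $k$. The density of the locations in Lemma 4.1 involves only these quantities. Under $P_0$, the other signs therefore remain independent and uniform. So the likelihood ratio of an opened cell is
$$\Lambda^{\rm open}=\prod_{b\in O}(1+\rho\vartheta_Q\sigma_{1b}\sigma_{2b}),$$
and that of its scored draws is $\Lambda=\mathbb E_0[\Lambda^{\rm open}\mid D_1,D_2]$. Both ratios lie in $[e^{-2\rho M},e^{2\rho M}]$.

If $M=0$, then $\Lambda=1$. If $O=\{b\}$, independence of the machines under $P_0$ gives $\Lambda=1+\rho\vartheta_Q\tau_{1b}\tau_{2b}$, and then $\Lambda-1-\log\Lambda\le(\Lambda-1)^2$. For $M\ge2$ we use $e^y-1-y\le y^2e^{|y|}/2$. By Lemma 4.3 and (10), the divergence contributed by the draws of one cell is
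$$\mathbb E_0[\Lambda-1-\log\Lambda]\le\rho^2\sum_b\mathbb E_0\tau_{1b}^2\,\mathbb E_0\tau_{2b}^2+2\rho^2\,\mathbb E_0\big[M^2e^M\mathbf 1_{M\ge2}\big]\le C\rho^2\Big(\frac{\eta^4}K+\frac1{K^2}\Big).$$

*The requests.* Answer a request at $x$ by opening its cell and revealing both signs of its block, if that block carries signs. This determines $f_1(x)$ and $f_2(x)$. At most $2q$ requests are informative.

At every stage, the likelihood ratio is a product over cells. An unopened cell contributes $\Lambda$. An opened cell contributes the factors of (9) for the blocks in which both signs have been revealed. A request thus multiplies the likelihood ratio by a factor $F$ of conditional $P_0$-mean one. If it opens a new cell, then $|\log F|\le\rho(4M+2)$, where the value of $M$ for that cell is already known from the draws. Otherwise $|\log F|\le2\rho$.

By Hoeffding's lemma, $\mathbb EF=1$ and $|\log F|\le y$ imply $-\mathbb E\log F\le y^2/2$. The conditional divergence of a request is therefore at most $C\rho^2(1+M(M-1))$ if it opens a cell, and at most $C\rho^2$ otherwise. Each cell is opened at most once. By (10), the requests contribute at most $C\rho^2(q+N/K^2)$ in total.

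The chain rule now bounds the whole divergence by
$$C\rho^2\big(NK^{-1-4a}+NK^{-2}+q\big).$$
This is at most $C\rho^2\bar q$, because $a<1/4$ and $K^{1+4a}\ge n/\bar q$. □

*Proof of the lower bound in Theorem 3.1.* By Lemma 4.4 and Pinsker's inequality, we can fix $\gamma'$ so that the two laws of the observations are within total variation distance $0.1$.

Under both priors, $I_h=\int hf_1f_2$ is a sum of $N$ independent terms, each within $C\delta/N$ of a constant. Its standard deviation is thus at most $Cn^{-1/2-a}$. Under $\mu_0$ its mean is zero, and under $\mu_1$ its mean is
$$\Gamma=\delta^2\eta^2\rho\sum_Q\Big|\int h\Psi_Q\Big| .$$
By (7), $K\to\infty$, so $\int\Psi\ge c$. Applying (6) to $\chi=\Psi/\int\Psi$ shows that the last sum is bounded below. Hence (1) and (7) give
$$\Gamma\ge cn^{-2a}\sqrt{\kappa/n}\ge c\sqrt{C_*}\,n^{-1/2-a}.$$

Choose $C_*$ large. By Chebyshev's inequality, under either prior $I_h$ is within $\Gamma/10$ of its mean with probability at least $0.9$. Since $1/2\le I_1\le3/2$, on these events $z_h\le0.2\Gamma$ under $\mu_0$ and $z_h\ge0.6\Gamma$ under $\mu_1$.

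The two error probabilities of the test $\hat z_h>0.4\Gamma$ sum to at least $0.9$. The exceptional events, including a shortage of Poisson draws, account for at most $0.2+o(1)$. Under one of the priors, therefore, $|\hat z_h-z_h|\ge0.2\Gamma$ with probability at least $0.3$. Thus $R(n,q)\ge c\Gamma$, which together with Proposition 4.2 proves (2). □

## 5 CONCLUSION

We have determined the minimax error of combining scored draws with any number $q\le n$ of further likelihood evaluations. The values that the local samplers have already computed give the full rate $n^{-1/2-s/d}$ when $s\ge d/4$, and at least the rate $n^{-1/2}$ when $s\ge(\sqrt5-1)d/8$. Below that threshold, order $n^{1-t-t^2}$ further evaluations are necessary and sufficient for the rate $n^{-1/2}$. The corresponding rates for dependent draws and for densities that may vanish are left open.

## APPENDIX

*Proof of Proposition 3.3.* **Sufficiency.** Decompose $\int h\prod_kf_k=A+B$ as in Section 3.1, with $S=[m]$, $w_S=h$, $r_k=f_k$, and one block per cell. The plain average of $H$ over all tuples of draws uses no values and is unbiased for $A$. The calculation in Lemma 3.5, with $\varepsilon_k=1$, bounds its variance by $C/n$.

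We have $|B|\le Cn^{-2a}$, and we estimate it by zero if $\nu=0$. Otherwise form (5) with $r_k=u_k$. Then $V/\prod_kZ_k$ has mean $B$ and is bounded by $Cn^{-2a}$. Replace $Z_k$ by the average of $u_k(Y)$ over the probes. This average lies in $[Z_k/L,LZ_k]$ and has relative mean squared error at most $C/\nu$. Taking a clipped ratio as before gives
$$R_0(n,q)\le C\big(n^{-1/2}+n^{-2a}\bar q^{-1/2}\big),$$
which is $O(n^{-1/2})$ when $n^{1-4a}=O(\bar q)$.

**Necessity.** Suppose $\bar q\le n^{1-4a}$. Take a grid of $N\asymp(n^2/\bar q)^{1/(1+4a)}$ cells with $N\ge n$. For $k=1,2$, let
$$f_k=1+\delta\sum_Q\sigma_{kQ}\psi_Q,\qquad\delta=\gamma N^{-a}.$$
Use the priors (9), with each cell as a single block, $\Psi=\psi^2$ and $\rho=\gamma'\bar q^{-1/2}$. Give each machine a Poisson$(2n)$ number of draws.

The posterior mean of $\sigma_{kQ}$ given the draws of machine $k$ is
$$\tau_{kQ}=\tanh\Big(\sum_{x_i^k\in Q}\operatorname{artanh}\big(\delta\psi_Q(x_i^k)\big)\Big).$$
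The number of summands is Poisson with mean $2n/N\le2$, so $\mathbb E_0\tau_{kQ}^2\le C\delta^2n/N$. The likelihood ratio of a cell is $1+\rho\vartheta_Q\tau_{1Q}\tau_{2Q}$. The draws therefore contribute divergence at most $C\rho^2\delta^4n^2/N\le C\rho^2\bar q$. A request reveals both signs of one cell and changes the log likelihood ratio by at most $4\rho$. By Hoeffding's lemma it contributes at most $8\rho^2$. For small $\gamma'$, the total variation distance is again at most $0.1$.

By (6), the means of $I_h$ under the two priors differ by $\Gamma\asymp\delta^2\rho\asymp\sqrt N/n$. Its standard deviations are $O(\delta/\sqrt N)=o(\Gamma)$. The testing argument of Section 4.2 gives
$$R_0(n,q)\ge cn^{-1/2}\big(n^{1-4a}/\bar q\big)^{1/(2+8a)} .$$
Hence $R_0(n,q)=O(n^{-1/2})$ forces $n^{1-4a}=O(\bar q)$. □
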